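# Stationary Values of the Partial Smoothing Method for Linear Programs with Complementarity Constraints: A Topological Characterization and Conditions for Global Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Wan write a complementarity constraint as three inequalities and smooth the nonsmooth one by a logarithm-exponential function. For affine data, we characterize the stationary values produced by this construction. Call a number a *critical level* if the Euler characteristic of the sublevel sets jumps there, either for the problem itself or for a subsystem obtained by deleting inequalities. We prove that, for a small smoothing parameter $\varepsilon$, the value of every KKT point of the smoothed problem lies within $O(\varepsilon)$ below a critical level. Conversely, every critical level arises in this way from some smoothed subsystem. No constraint qualification, nondegeneracy, or second-order condition is needed. If the optimal value is finite and no critical level exceeds it, then any KKT point for small $\varepsilon$, followed by one linear program, yields a global minimizer. We also characterize the coefficient matrices for which every KKT point solves the smoothed problem globally, for all constant terms and all choices of one parameter per pair. The same global property is proved for a class of nonlinear order-preserving problems, on which several established methods can fail.

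## 1. Introduction

This paper concerns the mathematical program with complementarity constraints (MPCC)

$$
\begin{aligned}\min\quad & f(x)\\ \text{s.t.}\quad & g(x)\le 0,\quad G(x)\ge0,\quad H(x)\ge0,\quad G(x)^TH(x)=0,\end{aligned}\tag{1}
$$

where $g:R^n\to R^m$, $G,H:R^n\to R^l$, and $l\ge1$. An equality constraint is written as two inequalities. Except in Lemma 12 and Theorem 14, the data are affine and $f(x)=c^Tx$ with $c\ne0$. This case includes linear bilevel programs [1] and is NP-hard.

Local approaches to (1) include smoothing by equations [2], relaxation [3–7], penalization [8], and branch methods [9, 10]. Their convergence theorems give C-, M-, or B-stationary limits. Every local minimizer of an affine MPCC has all these properties, so such theorems cannot distinguish it from a global minimizer. Global methods, such as [11], search over the branches instead. In numerical comparisons [12], the relaxation of Scholtes [3] has outperformed schemes with stronger stationarity guarantees.

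Chen and Wan [13] proposed a partial smoothing. They retain $G\ge0$ and $H\ge0$ and smooth only $\min\{G_i,H_i\}\le0$, using a logarithm-exponential function. They ask whether solutions of the subproblems approach an optimal solution of (1). Their convergence theorem gives M-stationarity, under a hypothesis that forces all multipliers of the smoothed constraints to vanish.

We study their question for arbitrary KKT points of the unchanged subproblem. The results are as follows.

1. The KKT values of the smoothed problem and of its subsystems converge exactly to the levels where the Euler characteristic of the sublevel sets of some unsmoothed subsystem jumps (Theorem 7). The corresponding upper bound holds for every parameter, and it extends to sufficiently accurate approximate KKT points (Theorem 8).
2. If the optimal value is finite and no such level exceeds it, the method identifies a global minimizer after finitely many parameter reductions (Theorem 10).
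3. For fixed coefficient matrices, this topological condition holds for all feasible instances if and only if every KKT point of every subproblem solves that subproblem globally. Here the constant terms vary, and each pair has its own parameter (Theorem 13).
4. KKT points also solve the subproblems globally for a class of nonlinear order-preserving problems (Theorem 14). This class contains an affine problem on which the subproblems of [4–8] have local minimizers converging to a nonoptimal point (Example 15).

The closest earlier work is the critical point theory of Jongen, Rückmann, and Shikhman [14] and its application to the Scholtes relaxation by Lämmel and Shikhman [15]. There, stationary points are matched with changes of topology under linear independence and nondegeneracy assumptions. Affine problems can have flat faces of degenerate local minimizers at which the topology does not change, and our results cover this case.

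Two ideas in the proofs are classical. Reversing concave inequalities to obtain a convex program comes from reverse convex programming [16]. The Mayer–Vietoris induction is the one used for Helly's topological theorem [17]. The class in Theorem 14 is related to least-element theory [18] and tropically convex constraints [19]. For games, exponential substitutions are known to give linear or convex programs [20, 21]. Our results do not require such a substitution.

Section 2 introduces critical levels. Section 3 contains the main theorems and the algorithm. Section 4 gives the nonlinear application and the comparisons, and Section 5 concludes.

We write $v^*$ for the optimal value of (1) and $\chi$ for the Euler characteristic. For a vector $z$, the notation $z\not\ge0$ means that some component is negative.

## 2. Preliminaries and Critical Levels

The constraints of (1) are equivalent to the $m+3l$ inequalities

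$$
g_i\le0,\qquad -G_i\le0,\qquad -H_i\le0,\qquad \min\{G_i,H_i\}\le0 .
$$

We denote them by $\psi_j\le0$, $j\in J$. Each $\psi_j$ is the minimum of a list $R_j$ of one or two affine functions, called its *pieces*.

The smoothing function of [13] is

$$
\phi_\varepsilon(a,b)=a+b-\varepsilon\ln\left(e^{a/\varepsilon}+e^{b/\varepsilon}\right)=-\varepsilon\ln\left(e^{-a/\varepsilon}+e^{-b/\varepsilon}\right).
$$

The following standard properties follow by direct calculation.

**Lemma 1.** *The function $\phi_\varepsilon$ is smooth and concave, and*

$$
\min\{a,b\}-\varepsilon\ln2\le\phi_\varepsilon(a,b)<\min\{a,b\}.
$$

*Its partial derivatives $\eta=e^{(\phi_\varepsilon-a)/\varepsilon}$ and $\zeta=e^{(\phi_\varepsilon-b)/\varepsilon}$ are positive and sum to one.*

Put $\psi_j^\varepsilon=\phi_\varepsilon(G_i,H_i)$ if $\psi_j=\min\{G_i,H_i\}$. For the other inequalities, which we call the *affine* ones, put $\psi_j^\varepsilon=\psi_j$. For a subsystem $T\subseteq J$, consider

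$$
P_\varepsilon(T):\qquad \min\ f(x)\quad\text{s.t.}\quad \psi_j^\varepsilon(x)\le0,\quad j\in T .
$$

The subproblem of Chen and Wan is $P_\varepsilon:=P_\varepsilon(J)$. Its feasible set contains that of (1).

*Definition 2.* Let $\tau\ge0$. A point $x$ is *$\tau$-stationary* for $P_\varepsilon(T)$ if $\psi_j^\varepsilon(x)\le\tau$ for all $j\in T$ and there are $\lambda_j\ge0$ such that

$$
\Big\|c+\sum_{j\in T}\lambda_j\nabla\psi_j^\varepsilon(x)\Big\|\le\tau,\qquad \lambda_j=0\ \text{ if }\ \psi_j^\varepsilon(x)<-\tau .
$$

The case $\tau=0$ gives the KKT points. By Carathéodory's theorem for cones, the multipliers can be chosen so that the gradients with $\lambda_j>0$ are linearly independent. We always make this choice.

Next, define the unsmoothed sets

$$
X_T=\{x:\psi_j(x)\le0,\ j\in T\},\qquad X_T(v)=\{x\in X_T:f(x)\le v\}.
$$

These sets are *polyhedral*, that is, finite unions of closed convex polyhedra. Polyhedral sets have finitely generated homology, and excision and the Mayer–Vietoris sequence apply to them. In particular,

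$$
\chi(A\cup B)+\chi(A\cap B)=\chi(A)+\chi(B).\tag{2}
$$

*Definition 3.* A real number $\sigma$ is a *critical level* of (1) if $v\mapsto\chi(X_T(v))$ is discontinuous at $\sigma$ for some $T\subseteq J$. The set of critical levels is denoted by $\Sigma$.

This definition involves neither smoothing nor multipliers. The link with multipliers is the following notion.

*Definition 4.* A set $S\subseteq J$ is *balanced* if there are weights $m_r>0$, one for every piece of every inequality in $S$, such that

$$
c+\sum_{j\in S}\sum_{r\in R_j}m_r\nabla r=0.\tag{3}
$$

The empty set is not balanced, because $c\neq0$. For $S\subseteq J$, let $E_S$ be the span of the gradients of its pieces, and put

$$
\rho(S)=\dim E_S,\qquad O_S=\{x:\psi_j(x)>0,\ j\in S\},\qquad v_S=\sup_{x\in O_S}f(x).
$$

The set $O_S$ is an open convex polyhedron. Let $\mathcal B$ be the family of balanced sets with $O_S\ne\emptyset$. We will use two facts.

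**(F1)** If $S$ is balanced, then $f+\sum m_r r$ is constant. Hence, on any set where $f$ and the pieces of $S$ are bounded below, they are all bounded, and the orthogonal projection of that set onto $E_S$ is bounded. Also, $c\in E_S$, and $v_S$ is finite for $S\in\mathcal B$.

**(F2)** If $S$ is not balanced, there is a vector $w$ such that $c^Tw$ and the numbers $\nabla r^Tw$, over the pieces of $S$, are nonnegative and not all zero. This is Stiemke's theorem of the alternative [22].

**Lemma 5.** *Let $\emptyset\neq S\subseteq J$ and $Z_S(v)=R^n\setminus\{x\in O_S:f(x)>v\}$.*

*(a) If $S\in\mathcal B$ and $v\le v'<v_S$, then $Z_S(v)$ is homotopy equivalent to a sphere of dimension $\rho(S)-1$, and the inclusion $Z_S(v)\subseteq Z_S(v')$ is a homotopy equivalence.*

*(b) If $S\notin\mathcal B$ or $v\ge v_S$, then $Z_S(v)$ is contractible.*

*Proof.* (a) By (F1), each removed set is the product of $E_S^\perp$ and a nonempty bounded open convex subset of $E_S$. Take a large sphere in $E_S$ centered at a point of the smaller of these two subsets. Orthogonal projection onto $E_S$, followed by radial projection, is a deformation retraction of both complements onto this sphere.

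(b) If the removed set is empty, then $Z_S(v)=R^n$. Otherwise $S$ is not balanced. Take $w$ from (F2), and let $r$ be either $f-v$ or a piece of $S$, chosen so that $\nabla r^Tw>0$.

The removed set is invariant under adding nonnegative multiples of $w$, so $Z_S(v)$ is invariant under subtracting them. It also contains the half-space $\{r\le0\}$. The homotopy

$$
(x,t)\mapsto x-t\,\frac{\max\{r(x),0\}}{\nabla r^Tw}\,w,\qquad 0\le t\le1,
$$

is therefore a deformation retraction of $Z_S(v)$ onto this half-space. □

## 3. Convergence Analysis and a Rounding Algorithm

We first compute the critical levels and show that the Euler characteristics detect every level at which the homology changes.

**Theorem 6.** *Let the data of (1) be affine.*

*(a) For every $T\subseteq J$ and $v\in R$,*

$$
\chi(X_T(v))=\chi(X_T)-\sum_{S\in\mathcal B,\ S\subseteq T,\ v_S>v}(-1)^{\rho(S)-|S|}.\tag{4}
$$

*(b) $\Sigma=\{v_S:S\in\mathcal B\}$. In particular, $\Sigma$ is finite.*

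*(c) If $v<v'$ and $(v,v']\cap\Sigma=\emptyset$, then $X_T(v)\subseteq X_T(v')$ induces an isomorphism in homology for every $T$. In particular, $v^*\in\Sigma$ whenever $v^*$ is finite.*

*Proof.* The assertions about $T=\emptyset$ are clear, so let $T\ne\emptyset$. With the half-space $Y(v)=\{f\le v\}$, we have

$$
X_T\cup Y(v)=\bigcap_{j\in T}Z_{\{j\}}(v),\qquad \bigcup_{j\in S}Z_{\{j\}}(v)=Z_S(v).\tag{5}
$$

(a) By (2), (5), and inclusion–exclusion,

$$
\chi(X_T)-\chi(X_T(v))=\chi(X_T\cup Y(v))-1=\sum_{\emptyset\ne S\subseteq T}(-1)^{|S|-1}\big(\chi(Z_S(v))-1\big).
$$

By Lemma 5, the last factor is $(-1)^{\rho(S)-1}$ if $S\in\mathcal B$ and $v<v_S$, and it is zero otherwise. This gives (4).

(b) Formula (4) shows that jumps occur only at the numbers $v_S$. Conversely, fix such a number $\sigma$, and choose $S\in\mathcal B$ minimal under inclusion with $v_S=\sigma$. For $T=S$, exactly one term of (4) changes at $\sigma$. Hence $\sigma\in\Sigma$.

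(c) Let $A_j\subseteq A_j'$, $j=1,\dots,N$, be polyhedral sets. We claim that if inclusion induces a homology isomorphism for the union of every nonempty subfamily, then it does so for the intersection of the whole family.

This is trivial for $N=1$. For $N>1$, put $A=\bigcap_{j<N}A_j$. By induction, we have isomorphisms for $A$, for $A_N$, and for $A\cup A_N=\bigcap_{j<N}(A_j\cup A_N)$. The Mayer–Vietoris sequence and the five lemma give an isomorphism for $A\cap A_N$.

Now let $(v,v']\cap\Sigma=\emptyset$. By (b) and Lemma 5, every inclusion $Z_S(v)\subseteq Z_S(v')$ induces an isomorphism. By the claim and (5), so does $X_T\cup Y(v)\subseteq X_T\cup Y(v')$. Since half-spaces are contractible, excision shows that

$$
H_*(X_T,X_T(v))\longrightarrow H_*(X_T,X_T(v'))
$$

is an isomorphism. The five lemma, applied to these pairs, proves the first assertion.

If $v^*$ is finite, it is attained on one of the polyhedra that form $X_J$. Thus $X_J(v^*)\neq\emptyset$, whereas $X_J(v)=\emptyset$ for $v<v^*$. Since $\Sigma$ is finite, $v^*\in\Sigma$. □

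We can now prove the main result.

**Theorem 7.** *Let the data of (1) be affine. There are $\varepsilon_0,K>0$ with the following properties.*

*(a) Let $\varepsilon>0$, let $T\subseteq J$, and let $x$ be any KKT point of $P_\varepsilon(T)$. Then $f(x)\le\sigma$ for some $\sigma\in\Sigma$. If $\varepsilon\le\varepsilon_0$, this level can be chosen so that*

$$
\sigma-K\varepsilon\le f(x)\le\sigma.\tag{6}
$$

*(b) Conversely, for every $\sigma\in\Sigma$ and $\varepsilon\in(0,\varepsilon_0]$, some $P_\varepsilon(T)$ has a KKT point satisfying (6).*

*Proof.* For $S\in\mathcal B$, reverse the inequalities and consider the convex program

$$
\max\ f(x)\quad\text{s.t.}\quad\psi_j^\varepsilon(x)\ge0,\quad j\in S.\tag{7}
$$

Its feasible set lies in $\overline{O_S}=\{x:\psi_j(x)\ge0,\ j\in S\}$, so its value is at most $v_S$.

Fix $y\in O_S$ and put $\delta=\min_{j\in S}\psi_j(y)>0$. Let $z$ maximize $f$ over the polyhedron $\overline{O_S}$. For $\varepsilon\le\delta$, concavity shows that the point $z+(\varepsilon/\delta)(y-z)$ satisfies $\psi_j\ge\varepsilon$ for all $j\in S$. By Lemma 1, it is a Slater point of (7). Its objective value is $v_S-O(\varepsilon)$.

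Since $\mathcal B$ is finite, there are $\varepsilon_0,K>0$ such that, for all $S\in\mathcal B$ and $\varepsilon\le\varepsilon_0$, program (7) has a Slater point and its value lies in $[v_S-K\varepsilon,v_S]$. This value is attained: the program is invariant along $E_S^\perp$, and its feasible superlevel sets in $E_S$ are compact by (F1).

(a) Let $S$ be the support of the multipliers at $x$. Both partial derivatives of $\phi_\varepsilon$ are positive, so the KKT equation shows that $S$ is balanced.

By linear independence, there is $w$ with $\nabla\psi_j^\varepsilon(x)^Tw=1$ for all $j\in S$. For small $t>0$,

$$
\psi_j(x+tw)\ge\psi_j^\varepsilon(x+tw)>0,\qquad j\in S.
$$

Hence $S\in\mathcal B$. For any feasible point $x'$ of (7), concavity gives

$$
0\le\psi_j^\varepsilon(x')\le\nabla\psi_j^\varepsilon(x)^T(x'-x),\qquad j\in S .
$$

Multiplying by $\lambda_j$ and summing yields $c^T(x'-x)\le0$. Thus $x$ solves (7). The assertions follow with $\sigma=v_S$, which is critical by Theorem 6.

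(b) Write $\sigma=v_S$ with $S\in\mathcal B$. Let $x$ solve (7), and put $T=\{j\in S:\psi_j^\varepsilon(x)=0\}$. Slater's condition gives $\lambda_j\ge0$ with

$$
c+\sum_{j\in T}\lambda_j\nabla\psi_j^\varepsilon(x)=0 .
$$

Therefore $x$ is a KKT point of $P_\varepsilon(T)$, and it satisfies (6). □

In practice the subproblems are solved inexactly. Let $\eta_i,\zeta_i$ be the partial derivatives of $\phi_\varepsilon$ at $(G_i(x),H_i(x))$, and put

$$
\mu_\varepsilon(x)=\min_{1\le i\le l}\min\{\eta_i,\zeta_i\}.
$$

This computable quantity controls the required accuracy.

**Theorem 8.** *For affine data, there is a constant $K_1$, depending only on the gradients of the data, with the following property. If $x$ is $\tau$-stationary for $P_\varepsilon$ and*

$$
K_1\tau\le\min\{\mu^l,\varepsilon\mu\},\qquad \mu=\mu_\varepsilon(x),\tag{8}
$$

*then $f(x)\le\sigma+K_1\tau$ for some $\sigma\in\Sigma$.*

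*Proof.* Let $L\ge1$ bound the norms of $c$ and of the gradients of all pieces. For each unbalanced $S$, fix a vector $w_S$ as in (F2), scaled so that the largest of the inner products is one. For each set of affine inequalities with linearly independent gradients, fix a vector having inner product one with each of these gradients. Let $W\ge1$ bound the norms of all these vectors, and set

$$
K_1=1+W(2LW)^{|J|}.
$$

We first find a balanced subset of the support of the multipliers. For a subset $S$ of this support, write $e_S=c+\sum_{j\in S}\lambda_j\nabla\psi_j^\varepsilon(x)$. Put $\mu_j=\mu$ for a smoothed inequality and $\mu_j=1$ for an affine one.

If $S$ is not balanced, every term in the expansion of $e_S^Tw_S$ over $c$ and the pieces is nonnegative. Considering a term whose inner product is one, we obtain

$$
1\le W\|e_S\|\qquad\text{or}\qquad \lambda_j\mu_j\le W\|e_S\|\ \text{ for some }j\in S.\tag{9}
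$$

In the second case,

$$
\|e_{S\setminus\{j\}}\|\le\|e_S\|+L\lambda_j\le 2LW\|e_S\|/\mu_j .
$$

Start with the whole support, for which $\|e_S\|\le\tau$, and delete such an index as long as the current set is unbalanced. At every stage, (8) gives

$$
W\|e_S\|\le W(2LW)^{|J|}\mu^{-l}\tau<1 .
$$

The first alternative in (9) therefore never occurs. It is the only alternative for the empty set, so the process ends at a balanced set $S$.

The affine inequalities in $S$ have linearly independent gradients. Let $w$ be the vector fixed for them, with $w=0$ if there are none. Put $y=x+tw$ with $t>\tau$. These inequalities satisfy $\psi_j(y)\ge t-\tau>0$. For a smoothed inequality in $S$, Lemma 1 gives

$$
G_i(x)=\psi_j^\varepsilon(x)-\varepsilon\ln(1-\zeta_i)\ge\varepsilon\mu-\tau ,
$$

and the same bound holds for $H_i(x)$. Hence

$$
\min\{G_i(y),H_i(y)\}\ge\varepsilon\mu-\tau-LWt.
$$

By (8) and $K_1>1+LW$, this is positive for $t$ close to $\tau$. Thus $y\in O_S$, so $S\in\mathcal B$ and $f(y)\le v_S$. Letting $t\downarrow\tau$ gives $f(x)\le v_S+LW\tau$. □

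The following algorithm is the method of [13] with an accuracy rule and a rounding step. The rounding step does not affect the iterates $x^k$.

*Algorithm 9.*

*Step 1.* Choose $\varepsilon_1>0$ and $\beta\in(0,1)$. Put $k=1$.

*Step 2.* Compute a $\tau_k$-stationary point $x^k$ of $P_{\varepsilon_k}$ with $\tau_k\le\varepsilon_k^2\,\mu_{\varepsilon_k}(x^k)^l$.

*Step 3.* Put $I=\{i:G_i(x^k)\le H_i(x^k)\}$ and minimize $f$ subject to

$$
g\le0,\quad G\ge0,\quad H\ge0,\quad G_i\le0\ (i\in I),\quad H_i\le0\ (i\notin I).\tag{10}
$$

If this linear program is solvable, record a solution $z^k$.

*Step 4.* Put $\varepsilon_{k+1}=\beta\varepsilon_k$, increase $k$, and go to Step 2.

**Theorem 10.** *Let the data be affine, let $v^*$ be finite, and put $\bar v=\max\Sigma$. For any infinite sequence generated by Algorithm 9 and all large $k$, the point $z^k$ exists and is feasible for (1), and*

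$$
v^*\le f(z^k)\le\bar v,\qquad \operatorname{dist}(x^k,X_J(\bar v))=O(\varepsilon_k).
$$

*In particular, if no critical level exceeds $v^*$, then $z^k$ is a global minimizer for all large $k$, and so is every accumulation point of $\{x^k\}$.*

*If the solution set of (1) is bounded, Step 2 can be carried out with $\tau_k=0$ whenever $\varepsilon_k$ is sufficiently small.*

*Proof.* For large $k$, the rule in Step 2 implies (8). Hence $f(x^k)\le\bar v+K_1\tau_k$. By Lemma 1,

$$
\min\{G_i(x^k),H_i(x^k)\}\le\tau_k+\varepsilon_k\ln2 .
$$

Thus $x^k$ violates the linear system formed by (10) and $f\le\bar v$ by at most $O(\varepsilon_k)$.

There are finitely many such systems. By Farkas' lemma, the maximal violation of each inconsistent one has a positive lower bound on $R^n$. The selected system is therefore consistent for large $k$. By Hoffman's theorem [23], the distance to the solution set of a consistent linear system is at most a constant times the violation. Every solution of (10) is feasible for (1), so the assertions about $z^k$ and $x^k$ follow.

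For the last assertion, apply the same argument with $v^*$ in place of $\bar v$. For small $\varepsilon$, all feasible points of $P_\varepsilon$ with $f\le v^*$ lie within $O(\varepsilon)$ of the solution set of (1). They form a nonempty compact set, so $P_\varepsilon$ has a global minimizer $x$.

By concavity, linearizing the constraints at $x$ gives a subset of the feasible set that contains $x$. Hence $x$ solves the linearized program, whose multipliers show that $x$ is a KKT point. □

*Remark 11.* The condition $\bar v=v^*$ holds, for example, if $X_T(v)$ is contractible for all $T$ and all $v\ge v^*$. Under this condition, every KKT value of $P_\varepsilon$ is a lower bound for $v^*$, whatever the size of $\varepsilon$.

The bound $f(x)\le\bar v$ also holds at KKT points of the Scholtes relaxation, in which the smoothed inequalities are $G_iH_i\le t$. At an active constraint of this kind, $G_i$ and $H_i$ are positive, and the gradient is $H_i\nabla G_i+G_i\nabla H_i$. As in the proof of Theorem 7(a), the support $S$ belongs to $\mathcal B$ and $x\in\overline{O_S}$.

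The converse in Theorem 7 uses subsystems. We next give a necessary and sufficient condition for the full subproblem. We begin with a lemma that allows nonlinear data.

**Lemma 12.** *Let $u_j(x)=\hat u_j(A_jx)$, $j=0,\dots,N$, where each $A_j$ is a matrix and each $\hat u_j$ is continuously differentiable with everywhere positive partial derivatives. Suppose that $x$ is a KKT point, but not a global minimizer, of*

$$
\min\ u_0(x)\quad\text{s.t.}\quad u_j(x)\le0,\quad j=1,\dots,N .
$$

*Then there are a set $S$ of constraints active at $x$, componentwise positive vectors $m_j$, and a vector $d$ such that*

$$
\sum_{j\in S\cup\{0\}}A_j^Tm_j=0,\qquad A_jd\not\ge0\quad(j\in S\cup\{0\}).\tag{11}
$$

*Proof.* Choose multipliers whose support $S$ has linearly independent gradients. Put $\lambda_0=1$ and $m_j=\lambda_j\nabla\hat u_j(A_jx)$. The KKT equation is the identity in (11).

Let $x'$ be a better feasible point and put $d^0=x'-x$. Strict monotonicity gives $A_0d^0\not\ge0$. For $j\in S$, it gives either $A_jd^0\not\ge0$ or $A_jd^0=0$.

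Choose $w$ with $\nabla u_j(x)^Tw=-1$ for all $j\in S$. Then $A_jw\not\ge0$ for these $j$, and $d=d^0+tw$ satisfies (11) for small $t>0$. □

Call $S\subseteq J$ *admissible* if it never contains $\min\{G_i,H_i\}$ together with $-G_i$ or $-H_i$. Every $S$ with $O_S\ne\emptyset$ is admissible. By Lemma 1, so is every set of constraints active at a feasible point of $P_\varepsilon$.

In the next theorem, each pair has its own parameter $\varepsilon_i$. This is equivalent to using one parameter and rescaling each pair by a positive factor.

**Theorem 13.** *Fix $c$ and the gradients of the affine functions $g,G,H$, and let their constant terms vary. The following statements are equivalent.*

*(a) Whenever (1) is feasible, no critical level exceeds $v^*$.*

*(b) There is no admissible balanced set $S$ with a vector $d$ such that*

$$
c^Td<0,\qquad \min_{r\in R_j}\nabla r^Td<0\quad(j\in S).\tag{12}
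$$

*(c) For all constant terms and all $\varepsilon_1,\dots,\varepsilon_l>0$, every KKT point of the full smoothed problem is a global minimizer of that problem.*

*Proof.* Assume (b). Lemma 12, with the gradients of the pieces as the rows of $A_j$, gives (c). If (a) failed, Theorem 6 would give $S\in\mathcal B$, a point $y\in O_S$, and a feasible point $z$ with $f(z)<f(y)$. Then $d=z-y$ would satisfy (12). Thus (b) also implies (a).

Now suppose that (b) fails, with witnesses $S$ and $d$ and with weights $m_r$ as in (3).

To refute (a), choose the constant terms so that $g(d)=0$, and so that $G_i(d)=H_i(d)=0$ for every pair whose minimum is not in $S$. For a pair whose minimum is in $S$, we may assume that $\nabla G_i^Td<0$. Set $G_i(d)=0$, and make $H_i$ positive at both $0$ and $d$. Then $d$ is feasible for (1), and $0\in O_S$ by (12) and admissibility. Hence the critical level $v_S$ satisfies

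$$
v_S\ge f(0)>f(d)\ge v^*.
$$

To refute (c), we make a different choice. For each pair whose minimum is in $S$, let $(\eta_i,\zeta_i)$ be its two weights in (3), normalized to have sum one. Put

$$
\varepsilon_i=\max\left\{\frac{\nabla G_i^Td}{\ln\eta_i},\frac{\nabla H_i^Td}{\ln\zeta_i}\right\}>0,\qquad G_i(0)=-\varepsilon_i\ln\eta_i,\qquad H_i(0)=-\varepsilon_i\ln\zeta_i .
$$

The smoothed constraint is then active at $0$, with gradient $\eta_i\nabla G_i+\zeta_i\nabla H_i$. Moreover, $\min\{G_i(d),H_i(d)\}=0$.

Give every affine inequality in $S$ the constant term zero. Admissibility ensures that these assignments do not conflict. Choose the remaining constants so that the remaining affine inequalities hold at $0$ and $d$. Finally, take the remaining $\varepsilon_i$ so large that their smoothed inequalities hold at both points.

By (3), the origin is a KKT point. The point $d$ is feasible for the smoothed problem and has a smaller value. □

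## 4. Applications and Comparisons

We first give a class of problems that can be recognized from the form of the data. Put $x_0=0$. We say that a function $u$ has *root* $h\in\{0,\dots,n\}$ if

$$
u(x)=\hat u\big((x_k-x_h)_{k\in N}\big),\qquad \emptyset\ne N\subseteq\{0,\dots,n\}\setminus\{h\},
$$

where $\hat u$ is continuously differentiable with everywhere positive partial derivatives. For example, $\sum_{k\ge1}x_k$ has root $0$. A weighted average of other coordinates, minus $x_h$, has root $h$.

**Theorem 14.** *Let the data of (1) be possibly nonlinear. Suppose that $f$ and each $g_j$ have a root, and that $G_i$ and $H_i$ have a common root $h_i$. Assume one of the following conditions.*

*(i) Each $G_i$ and each $H_i$ depends on a single difference $x_k-x_{h_i}$.*

*(ii) The roots $h_1,\dots,h_l$ are distinct and differ from the roots of $f$ and of all $g_j$.*

*Then, for every $\varepsilon>0$, every KKT point of $P_\varepsilon$ is a global minimizer of $P_\varepsilon$. Every accumulation point of such points as $\varepsilon\downarrow0$ is a global minimizer of (1).*

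*Proof.* Regard the linear form $x_k-x_h$ as an arc from $h$ to $k$. Each of $f$, $g_j$, and $\phi_\varepsilon(G_i,H_i)$ is a strictly increasing function of arcs leaving its root. The functions $-G_i$ and $-H_i$ are strictly increasing functions of *reversed* arcs, which end at $h_i$.

Suppose that a KKT point is not a global minimizer, and take $S$, $m_j$, and $d$ from Lemma 12. The identity in (11) expresses conservation of a positive flow at the nodes $1,\dots,n$. Conservation at node $0$ follows. The weighted arcs thus form a circulation.

We claim that there is a nonempty collection of functions indexed by $S\cup\{0\}$ whose arcs form a circulation, and in which all arcs of each function leave a single node.

Under (i), take all the functions, since $-G_i$ and $-H_i$ have one arc each.

Under (ii), let $Z$ consist of the roots $h_i$ for which $-G_i$ or $-H_i$ belongs to $S$. All reversed arcs end in $Z$. By (ii) and the admissibility of $S$, no other arc starts in $Z$. Hence no arc leaves $Z$, and by conservation none enters it. The reversed arcs therefore lie inside $Z$, and all other arcs lie outside. Deleting the functions $-G_i$ and $-H_i$ leaves the required collection, which contains $f$.

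Put $d_0=0$. Among the nodes incident with this circulation, choose $h$ with $d_h$ smallest. By conservation, some arc leaves $h$. All arcs of the corresponding function leave $h$, so (11) gives an arc from $h$ to some $k$ with $d_k<d_h$. This is a contradiction.

Consequently, every KKT point $x$ satisfies $f(x)\le f(z)$ for all feasible points $z$ of (1). Accumulation points are feasible for (1) by Lemma 1, and the last assertion follows. □

Condition (i) covers stopping simple stochastic games without self-loops [24]. One minimizes $\sum_kx_k$, imposes $x_h=\min\{x_k,x_{k'}\}$ at the minimizer's vertices, and requires $x_h$ to be at least the maximum or the average of its successors at the other vertices. The sinks enter as constants.

The next three examples are solved exactly.

*Example 15 (flat local minimizers).* Consider

$$
\min\ x_2\quad\text{s.t.}\quad 0\le x_1\le2,\qquad 0\le1-x_2\ \perp\ x_1-x_2\ge0 .
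$$

The feasible set is the graph of $x_2=\min\{1,x_1\}$, and $v^*=0$. Every point $(s,1)$ with $1<s\le2$ is a nonglobal local minimizer. It is therefore B-stationary, and a test for B-stationarity accepts it.

Theorem 14(i) applies. The only KKT point of $P_\varepsilon$ is $(0,\phi_\varepsilon(1,0))$. The only member of $\mathcal B$ consists of $-x_1\le0$ and the minimum constraint, so $\Sigma=\{0\}$.

Table 1 compares this with other subproblems. Write $G=1-x_2$ and $H=x_1-x_2$. Near $(3/2,1)$ and for small $t>0$, the relaxations [4, 6, 7] impose $G\le t$, and [5] imposes $G=0$. The penalized objective of [8] is $1+G(\varrho H-1)$. These observations verify the last three rows.

Table 1: Behavior of the subproblems in Example 15.

| Method | Points of the subproblem | Limiting value |
|---|---|---|
| Partial smoothing [13] | All KKT points | $0$ |
| Scholtes relaxation [3] | All KKT points (Remark 11) | $0$ |
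| Relaxations [4, 6, 7] | Local minimizer $(3/2,1-t)$ | $1$ |
| Local relaxation [5] | Local minimizer $(3/2,1)$ | $1$ |
| Penalty $\varrho GH$, $\varrho>2$ [8] | Local minimizer $(3/2,1)$ | $1$ |

This example also shows that an exponentially small tolerance can be necessary. The point $(3/2,\phi_\varepsilon(1,3/2))$ is $\tau$-stationary with $\tau=\mu\le e^{-1/(2\varepsilon)}$, although its value tends to $1$. For $l=1$, condition (8) is thus sharp up to a factor of order $\varepsilon$.

*Example 16 (smoothing by equations).* Consider

$$
\min\ x_1-x_2\quad\text{s.t.}\quad x_2\le1,\qquad 0\le x_1\perp x_3\ge0,\qquad 0\le x_2\perp x_3\ge0 .
$$

This is a linear variant of the test problem scholtes5, on which Chen and Wan obtained a better value than the method of [2]. Theorem 14(i) applies, and $v^*=-1$.

Imposing the equations $\phi_\varepsilon(x_1,x_3)=\phi_\varepsilon(x_2,x_3)=0$ forces $x_1=x_2$. So do the equations $x_1x_3=x_2x_3=\varepsilon^2$. In both cases the objective vanishes at every feasible point. Theorem 14 therefore fails if the smoothed inequalities are replaced by equations.

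*Example 17 (the role of subsystems).* Consider

$$
\min\ x_2+x_3\quad\text{s.t.}\quad 0\le x_1\le3,\qquad x_2=\min\{0,2-x_1\},\qquad x_3=\min\{0,1+x_1\}.
$$

Here $v^*=-1$, and every nonempty sublevel set is contractible. Minimizing over $x_2$ and $x_3$ in $P_\varepsilon$ leaves the function

$$
\phi_\varepsilon(0,2-x_1)+\phi_\varepsilon(0,1+x_1).
$$

Its derivative at $x_1=0$ is positive. Thus $P_\varepsilon$ has a strict local minimizer whose value tends to $0$.

This agrees with Theorem 7. After $x_1\ge0$ is deleted, the sublevel sets have two components just below level $0$, and they merge at that level. Hence Definition 3 cannot be restricted to $T=J$.

## 5. Final Remarks

For affine data, the KKT values of the partially smoothed problem and its subsystems converge exactly to the critical levels. This bounds the value at which the method can stop, and it gives global optimality when no critical level exceeds the optimum. The proof relies on the smoothed inequality giving positive weight to both members of a pair, however far the point is from the corner. The relaxations that fail in Example 15 lack this property.

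These results do not give a polynomial-time algorithm. The description of $\Sigma$ may involve exponentially many subsystems, and the required tolerance may be exponentially small. For nonlinear data, global optimality has been proved only for the class in Theorem 14. We do not know whether Theorem 7 has an analogue for convex quadratic objectives.
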